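\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Linear Convergence of FISTA from Convexity in One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Shi and Yuan that FISTA with momentum
$1/(1+2\sqrt{\mu s})$ converges at an accelerated linear rate on strongly convex composite
problems, as measured by the objective value and by the squared proximal subgradient norm.
The contraction factor $q$ is taken to be the square root of the momentum. The current value of
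the Lyapunov function, and the proximal upper bound on its next value, are then the values
$\psi(1)$ and $\psi(q)$ of one strongly convex function of a real variable. The definition of
strong convexity gives $\psi(q)\le q\psi(1)$, and both estimates follow. This step needs no
auxiliary sequence, no expansion or completion of squares, and no comparison of coefficients.
The rate and constants improve on those of the original theorem, and the subgradient estimate
extends to the step size $s=1/L$. The proximal inequality is proved from the definitions.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Many inverse problems in signal and image processing ask for a sparse vector that explains
given linear measurements. A common model minimizes $\frac12\|Ax-b\|^2+\lambda\|x\|_1$. When $A$
has full column rank, this is an instance of
\[
\min_{x\in\mr^d}\ \Phi(x):=f(x)+g(x),
\]
with $f$ being $L$-smooth and $\mu$-strongly convex and $g$ convex. Let $P_s$ be the proximal
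gradient step of size $s\in(0,1/L]$, and let $G_s(y)=(y-P_s(y))/s$. Starting from $y_0=x_0$, the
iterative shrinkage-thresholding algorithm (ISTA) is $y_{k+1}=P_s(y_k)$. Its fast version (FISTA),
in the form studied by \citet{li2022linear}, is
\begin{equation}
\label{eqn: fista}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=P_s(y_k),\qquad \beta=\frac{1}{1+2\sqrt{\mu s}},
\end{equation}
for $k\ge0$, where $x_{-1}=x_0$. Their main result, Theorem~5.1, bounds
$\Phi(x_k)-\Phi(x^\star)$ and $\|G_s(y_k)\|^2$ by explicit multiples of $(1+\sqrt{\mu s}/4)^{-k}$.
The purpose of this paper is to simplify its proof.

\paragraph{A scaling phenomenon}
Put the minimizer $x^\star$ at the origin, let $\Phi(0)=0$, and fix $q\in(0,1)$. The usual
Lyapunov function for a momentum method is $\E(k)=\Phi(x_k)+\frac1{2s}\|x_k-qx_{k-1}\|^2$.
Write it above the bound that the proximal inequality at $qx_k$ gives for its successor:
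\begin{align*}
\E(k)&=\Phi(x_k)+\frac1{2s}\|(1-q)x_k+q(x_k-x_{k-1})\|^2,\\
\E(k+1)&\le\Phi(qx_k)+\frac1{2s}\|(1-q)x_k+\beta(x_k-x_{k-1})\|^2 .
\end{align*}
From the first line to the second, the argument of $\Phi$ is multiplied by $q$ and the momentum
term by $\beta/q$. These factors coincide when $q=\sqrt\beta$. The two right-hand sides are then
values of a single convex function of that common factor, so they can be compared without
expanding either of them.

\subsection{Main contributions}
\label{subsec: contributions}

\paragraph{One convexity inequality for FISTA}
With $\psi$ denoting this function, our proof of Theorem~\ref{thm: fista} is the chain
\[
\E(k+1)+\frac{s(1-sL)}2\|G_s(y_k)\|^2\ \le\ \psi(q)\ \le\ q\psi(1)\ =\ q\E(k).
\]
The first step is the proximal inequality for a merely convex $f$. The second is strong convexity
of $\psi$ at the points $0$, $q$ and $1$.

\paragraph{The estimates at full strength}
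The hypotheses, algorithm and step sizes are those of \citet{li2022linear}. We obtain the factor
$(1+2\sqrt{\mu s})^{-k/2}$ in place of $(1+\sqrt{\mu s}/4)^{-k}$, with a smaller constant. A few
more lines give a subgradient estimate at $s=1/L$, which their theorem excludes, as well as their
corollary on FISTA and their theorem on ISTA.

\subsection{Related works and organization}
\label{subsec: related}

Acceleration goes back to \citet{nesterov1983}. The constant momentum scheme for strongly convex
functions is in \citep{nesterov2004}, and FISTA is due to \citet{beck2009}. The proof of
\citet{li2022linear} follows the high-resolution framework of \citet{shi2022} and
\citet{chen2022}. It passes to phase space, computes the increments of three energies, applies the
proximal inequality at two test points, bounds the mixed energy by the Cauchy--Schwarz inequality,
and compares coefficients.

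The closest argument, and the simplest earlier one that we know, is the proof of
\citet[Theorem~10.42]{beck2017}; see also \citet{chambolle2016}. That theorem concerns the
momentum $(1-\sqrt{\mu/L})/(1+\sqrt{\mu/L})$. As \citet{liwang2026} point out, it covers any larger
momentum below $1$ if one lowers the strong convexity constant. Applied with the constants $1/s$
and $\mu/(1+\sqrt{\mu s})^2$, it gives the objective estimate for~\eqref{eqn: fista} with the
factor $(1+\sqrt{\mu s})^{-k}$. This is slightly better than ours, the exponents per step differing
by at most $\mu s/2$, so we claim no new rate. We take from these works the form of the Lyapunov
function and the use of a test point between $x_k$ and $x^\star$.

The difference lies in what follows the proximal inequality. Beck's proof estimates the function
value and the squared distance separately. It applies strong convexity to the former, completes a
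square in the latter, identifies the completed square with the previous Lyapunov function, and
cancels the remainders. For the coefficients to agree, it needs the factor $1-\mu s$ in the
proximal inequality. One can use convexity of the squared norm instead of completing a square, as
in \citet{lin2015}, but this is still a second estimate with its own vector decomposition and its
own weights. In our proof the separate treatment of the squared distance disappears, and the
factor $1-\mu s$ is not needed.

Among recent analyses, \citet{aujol2024} treat quadratic growth, \citet{briceno2025} allows
strong convexity in $g$, and \citet{liwang2026} cover every momentum in $[0,1)$. These results are
more general and involve parameters that must then be tuned. Our Lyapunov function belongs to the
family in \citep[Lemma~3.10]{liwang2026}, where its decrease is derived from several norm
identities. What we have not seen elsewhere is the use of $q=\sqrt\beta$ to reduce that decrease to
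convexity in one variable.

Section~\ref{sec: prelim} fixes the definitions, and Section~\ref{sec: inequalities} proves two
classical inequalities. Section~\ref{sec: ista} treats ISTA. Section~\ref{sec: fista}, which does
not depend on it, proves the main theorem. Section~\ref{sec: conclusion} records which hypotheses
the proof uses.

\section{Preliminaries}
\label{sec: prelim}

\begin{defn}
Let $\sigma\ge0$. A function $h$ on a convex subset of a Euclidean space is $\sigma$-strongly
convex if $h-\frac\sigma2\|\cdot\|^2$ is convex. Equivalently, for all $x,y$ and $t\in[0,1]$,
\begin{equation}
\label{eqn: secant}
h\bigl(tx+(1-t)y\bigr)\le t\,h(x)+(1-t)h(y)-\frac\sigma2\,t(1-t)\|x-y\|^2 .
\end{equation}
\end{defn}

\begin{defn}
For $0<\mu\le L$, the class $\mathcal S^1_{\mu,L}(\mr^d)$ consists of the differentiable
$\mu$-strongly convex functions on $\mr^d$ with $L$-Lipschitz gradient.
\end{defn}

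Every $f$ in this class satisfies the standard bounds \citep[Section~2.1]{nesterov2004}
\begin{equation}
\label{eqn: taylor}
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .
\end{equation}
The left one says that $f-\frac\mu2\|\cdot\|^2$ lies above its tangent planes. The right one
follows by integrating the gradient along the segment from $y$ to $x$.

Throughout, $\Phi=f+g$ with $f\in\mathcal S^1_{\mu,L}(\mr^d)$ and $g:\mr^d\to\mr$ continuous and
convex, and $0<s\le1/L$. Thus $\mu s\le1$, and $\Phi$ is $\mu$-strongly convex with a unique
minimizer $x^\star$.

\begin{defn}
The $s$-proximal operator and the $s$-proximal subgradient operator are
\begin{equation}
\label{eqn: prox}
P_s(y)=\mathop{\arg\min}_{x\in\mr^d}\Bigl\{\frac1{2s}\|x-y+s\nabla f(y)\|^2+g(x)\Bigr\},
\qquad G_s(y)=\frac{y-P_s(y)}s .
\end{equation}
\end{defn}

Both algorithms commute with translations and are unchanged if a constant is added to $f$. In the
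proofs of Sections~\ref{sec: ista} and~\ref{sec: fista} we therefore assume that $x^\star=0$ and
$\Phi(0)=0$, so that $\Phi\ge0$.

\section{Two classical inequalities}
\label{sec: inequalities}

The first inequality is quadratic growth away from a minimizer.

\begin{lemma}
\label{lem: growth}
If $p$ minimizes a $\sigma$-strongly convex function $h$, then
$h(p)+\frac\sigma2\|p-x\|^2\le h(x)$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: growth}]
Take $y=p$ in~\eqref{eqn: secant} and bound the left side below by $h(p)$. Subtract $(1-t)h(p)$,
divide by $t$, and let $t\downarrow0$.
\end{proof}

The second is the proximal inequality; see \citet[Lemma~2.3]{beck2009} and
\citet[Theorem~10.16]{beck2017}. It is the pivotal inequality of \citet{li2022linear}, written in
terms of distances. We include the standard proof, as in \citet{chambolle2016} and
\citet[Theorem~8.5]{chewi2026}.

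\begin{lemma}
\label{lem: prox}
For all $x,y\in\mr^d$, the point $p=P_s(y)$ satisfies
\begin{equation}
\label{eqn: prox-ineq}
\Phi(p)+\frac1{2s}\|p-x\|^2+\frac{s(1-sL)}2\|G_s(y)\|^2\le\Phi(x)+\frac{1-\mu s}{2s}\|y-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: prox}]
The function $m(x)=f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2s}\|x-y\|^2+g(x)$ is $(1/s)$-strongly
convex and differs by a constant from the function minimized in~\eqref{eqn: prox}.
Lemma~\ref{lem: growth} gives $m(p)+\frac1{2s}\|p-x\|^2\le m(x)$. By~\eqref{eqn: taylor},
\[
m(p)\ge\Phi(p)+\frac{1-sL}{2s}\|y-p\|^2,\qquad m(x)\le\Phi(x)+\frac{1-\mu s}{2s}\|y-x\|^2 .
\]
Since $y-p=sG_s(y)$, the claim follows.
\end{proof}

\section{Linear convergence of ISTA}
\label{sec: ista}

For completeness, we first recover \citep[Theorem~4.1]{li2022linear} by the usual contraction of
the distance to the minimizer.

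\begin{theorem}
\label{thm: ista}
Let $\rho=(1-\mu s)/(1+\mu s)$. For any $0<s\le1/L$, the ISTA iterates satisfy
\[
\Phi(y_k)-\Phi(x^\star)\le\frac{\rho^k}{s}\|x_0-x^\star\|^2\quad(k\ge1),\qquad
\|G_s(y_k)\|^2\le\frac{4\rho^k}{s^2}\|x_0-x^\star\|^2\quad(k\ge0).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: ista}]
Lemma~\ref{lem: growth} for $\Phi$ and Lemma~\ref{lem: prox} with $(x,y)=(0,y_k)$ give
\[
(1+\mu s)\|y_{k+1}\|^2\le2s\Phi(y_{k+1})+\|y_{k+1}\|^2\le(1-\mu s)\|y_k\|^2 .
\]
Hence $\|y_k\|^2\le\rho^k\|x_0\|^2$. As $1-\mu s\le2\rho$, we also get
$s\Phi(y_{k+1})\le\rho^{k+1}\|x_0\|^2$. Finally, $s\|G_s(y_k)\|=\|y_k-y_{k+1}\|\le2\|y_k\|$.
\end{proof}

An objective bound in terms of the initial distance alone must start at $k=1$, as one sees from
$\Phi(x)=x^2/2+\lambda|x|$ with $x_0=1$ and $\lambda$ large. The same applies to
Corollary~\ref{coro: distance} below.

\section{Accelerated linear convergence of FISTA}
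\label{sec: fista}

Let $q=\sqrt\beta=(1+2\sqrt{\mu s})^{-1/2}$. Since $\mu s\le1$, squaring shows that
\begin{equation}
\label{eqn: q}
1+\frac{\sqrt{\mu s}}4\le\frac1q\le1+\sqrt{\mu s},
\qquad\text{and hence}\qquad (1-q)^2\le q^2\mu s\le q\mu s .
\end{equation}
With the normalization $x^\star=0$ and $\Phi(0)=0$, the Lyapunov function is
\[
\E(k)=\Phi(x_k)+\frac1{2s}\|x_k-qx_{k-1}\|^2 .
\]
The rightmost bounds in the following theorem are exactly those of
\citep[Theorem~5.1]{li2022linear}.

\begin{theorem}
\label{thm: fista}
Let $C=\Phi(x_0)-\Phi(x^\star)+\frac\mu2\|x_0-x^\star\|^2$. For any $0<s\le1/L$ and $k\ge0$, the
FISTA iterates~\eqref{eqn: fista} satisfy
\begin{equation}
\label{eqn: fista-obj}
\Phi(x_k)-\Phi(x^\star)\le Cq^k\le
\frac{\Phi(x_0)-\Phi(x^\star)+\mu\|x_0-x^\star\|^2}{\bigl(1+\frac{\sqrt{\mu s}}4\bigr)^k}.
\end{equation}
If $s<1/L$, they also satisfy
\begin{equation}
\label{eqn: fista-grad}
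\|G_s(y_k)\|^2\le\frac{2Cq^{k+1}}{s(1-sL)}\le
\frac{2\bigl(\Phi(x_0)-\Phi(x^\star)+\mu\|x_0-x^\star\|^2\bigr)}
{s(1-sL)\bigl(1+\frac{\sqrt{\mu s}}4\bigr)^k}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: fista}]
Fix $k\ge0$, and for $t\in[0,1]$ let
\[
\psi(t)=\Phi(tx_k)+\frac1{2s}\bigl\|(1-q)x_k+tq(x_k-x_{k-1})\bigr\|^2 .
\]
The first term is $\mu\|x_k\|^2$-strongly convex in $t$ and the second is convex. Moreover,
$\psi(1)=\E(k)$, and $\psi(0)=\frac{(1-q)^2}{2s}\|x_k\|^2\le\frac{q\mu}2\|x_k\|^2$
by~\eqref{eqn: q}. So~\eqref{eqn: secant} gives
\[
\psi(q)\le q\psi(1)+(1-q)\Bigl(\psi(0)-\frac{q\mu}2\|x_k\|^2\Bigr)\le q\E(k).
\]
Since $q^2=\beta$, we have $\psi(q)=\Phi(qx_k)+\frac1{2s}\|y_k-qx_k\|^2$. Lemma~\ref{lem: prox}
with $(x,y)=(qx_k,y_k)$, and with $1-\mu s$ bounded by $1$, therefore yields
\begin{equation}
\label{eqn: chain}
\E(k+1)+\frac{s(1-sL)}2\|G_s(y_k)\|^2\le\psi(q)\le q\E(k).
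\end{equation}
By~\eqref{eqn: q}, $\E(0)=\Phi(x_0)+\frac{(1-q)^2}{2s}\|x_0\|^2\le C$. Thus
$\Phi(x_k)\le\E(k)\le Cq^k$ for all $k$. Dropping $\E(k+1)\ge0$ from~\eqref{eqn: chain} gives the
first bound in~\eqref{eqn: fista-grad}. The rightmost bounds follow from~\eqref{eqn: q}.
\end{proof}

The same chain gives a subgradient estimate that does not degenerate at $s=1/L$.

\begin{corollary}
\label{coro: endpoint}
For any $0<s\le1/L$ and $k\ge0$, the FISTA iterates satisfy $\|G_s(y_k)\|^2\le8Cq^{k+1}/s$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{coro: endpoint}]
We have $sG_s(y_k)=(y_k-qx_k)-(x_{k+1}-qx_k)$. By~\eqref{eqn: chain} and $\Phi\ge0$, each of these
two vectors has squared norm at most $2s\psi(q)\le2sCq^{k+1}$. Apply the triangle inequality.
\end{proof}

Lastly, we recover \citep[Corollary~5.2]{li2022linear}, with the constant $5$ in place of $11$.

\begin{corollary}
\label{coro: distance}
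Let $R=\|x_0-x^\star\|$. The FISTA iterates satisfy
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{5R^2q^k}{2s}\quad(s\le1/L,\ k\ge1),\qquad
\|G_s(y_k)\|^2\le\frac{5R^2q^k}{s^2(1-sL)}\quad(s<1/L,\ k\ge0).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{coro: distance}]
Lemma~\ref{lem: prox} with $(x,y)=(0,y_0)$ gives
\[
2s\Phi(x_1)+\|x_1\|^2+s^2(1-sL)\|G_s(y_0)\|^2\le R^2 .
\]
This proves the subgradient bound for $k=0$ and shows that $\|x_1\|\le R$. Together
with~\eqref{eqn: q}, it also gives
\[
2s\E(1)\le2s\Phi(x_1)+(\|x_1\|+qR)^2\le(1+q)^2R^2=\bigl(4q+(1-q)^2\bigr)R^2\le5qR^2 .
\]
Iterating~\eqref{eqn: chain} from $k=1$ proves both bounds for $k\ge1$.
\end{proof}

\section{Conclusion and discussion}
\label{sec: conclusion}

Once the contraction factor is chosen as the square root of the momentum, the accelerated linear
convergence of FISTA follows from one proximal inequality and one convexity inequality on $[0,1]$.

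The proof also shows which hypotheses matter. It uses Lemma~\ref{lem: prox} only with $\mu=0$, so
$f$ need only be convex and $L$-smooth, provided that $\Phi$ is $\mu$-strongly convex on each segment
issuing from $x^\star$. The value of the momentum enters only through $(1-q)^2\le q\mu s$. Hence the
bounds in terms of $C$ and $q$ in Theorem~\ref{thm: fista} and Corollary~\ref{coro: endpoint} hold,
with the same proofs, for every momentum $\beta=q^2\in(0,1)$ satisfying this inequality. In
particular, they hold when the momentum in~\eqref{eqn: fista} is computed from any positive lower
bound on $\mu$. Smaller momenta, which can arise when $\mu$ is overestimated, are treated by
\citet{aujol2024} and \citet{liwang2026}.

\end{document}
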